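# Sparse PCA by Determinant Optimisation is Hard to Approximate, Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) can be performed by maximising a ratio of two determinants, with no orthogonality constraint. Eftekhari and Hauser proved that this program has no spurious local optima, and proposed adding a sparsity constraint to it as a new approach to sparse PCA.

This paper determines how well the resulting program can be approximated, up to the constant in the exponent. Suppose that $p$ components share $sp$ nonzero loadings, where $s$ is any sufficiently large constant. We prove that approximation within a factor $s^{cp}$ is NP-hard under randomised reductions, whereas a known algorithm that selects just $p$ features achieves the factor $(Cs)^p$. Here $c,C>0$ are absolute constants.

The difficulty comes from ill-conditioned loadings. For fixed $s$, a polynomial-time algorithm finds a feasible matrix whose value is within $C^p$ of that of every feasible orthonormal matrix. Our hard instances exploit the non-rigidity of the Walsh–Hadamard matrix.

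## 1 Introduction

Consider $m$ observations of $n$ features, recorded as the rows of a mean-centred matrix $A\in\mathbb R^{m\times n}$, and put $M=A^*A$, where $A^*$ is the transpose. A loading matrix $X\in\mathbb R^{n\times p}$ can be judged by the energy or by the volume that it retains:

$$f_{\rm tr}(X)=\frac{\operatorname{tr}(X^*MX)}{\operatorname{tr}(X^*X)},\qquad f_{\det}(X)=\frac{\det(X^*MX)}{\det(X^*X)}.\tag{1}$$

Classical PCA maximises $f_{\rm tr}$ over the set $\mathrm{St}(n,p)$ of matrices with orthonormal columns. The function $f_{\det}$ depends only on $\operatorname{range}(X)$, so it can be maximised over the open set $\mathbb R^{n\times p}_p$ of full-rank matrices. When $\operatorname{rank}(A)\ge p$, this also performs PCA, and every local optimum is global [1, 2].

Sparse PCA limits the number $\|X\|_0$ of nonzero loadings. We write the budget as $sp$, with $s$ a positive integer. The orthonormal formulation is

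$$\arg\max\{f_{\rm tr}(X):\ X\in\mathrm{St}(n,p),\ \|X\|_0\le sp\},\tag{2}$$

and the alternative proposed by Eftekhari and Hauser [1, Section 3] is, up to a logarithm in the objective,

$$\arg\max\{f_{\det}(X):\ X\in\mathbb R^{n\times p}_p,\ \|X\|_0\le sp\}.\tag{3}$$

Let $\operatorname{opt}_s$ denote the supremum in Program (3).

**Motivation.** The practical appeal of the determinant formulation is that constraints can be added without interfering with orthogonality. Accordingly, [1] asks about the global geometry of Program (3) and about its relationship to Program (2). We address the algorithmic issue behind these questions: how much of the tractability of determinant PCA survives the sparsity constraint? A constant $s$ seems the most favourable case, because the best single $s$-sparse component can then be found by enumerating supports.

**Contributions.** Our main result, Theorem 3, shows that for every sufficiently large fixed $s$, no polynomial-time algorithm approximates Program (3) within $s^{cp}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The loss *per component* is therefore a power of $s$. With a smaller $c$, this remains true if the algorithm may use $s^rp$ nonzero entries, for any fixed $r$. The bound is tight up to the value of $c$. To our knowledge, earlier NP-hardness results for this program give only an absolute constant per component.

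We also locate the source of the hardness. For fixed $s$, Theorem 2 matches all orthonormal or well-conditioned loadings in polynomial time, with a loss per component that does not depend on $s$. Theorem 1 gives explicit data on which ill-conditioned loadings beat them by a power of $s$ per component.

**Organisation.** Section 2 presents the explicit example, which is a simple version of the later construction. Section 3 gives the algorithms, and Section 4 states the lower bound. The remaining proofs occupy Sections 5 and 6 and the appendices.

## 2 Ill-Conditioned Loadings

If the columns of $X$ are nearly dependent, large cancellations can produce vectors in $\operatorname{range}(X)$ that resemble no sparse vector. The next result, proved in Section 5, shows how much this can matter.

**Theorem 1 (Separation).** *For every integer $r\ge1$ there is $c>0$ such that, for every sufficiently large $s$, there exist $p$ and a mean-centred matrix $A$ with the following properties.*

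*i) $\operatorname{opt}_s\ge s^{cp}$.*

*ii) Every $Y\in\mathbb R^{n\times p}$ with unit columns and $\|Y\|_0\le s^rp$ satisfies $f_{\rm tr}(Y)\le3$, and hence $\det(Y^*MY)\le3^p$.*

In words, Program (3) reaches a subspace whose variances have geometric mean at least $s^c$. Program (2) reaches an arithmetic mean of at most 3, even with a much larger budget. Approximate orthogonality does not help, since Part ii) gives $f_{\det}(Y)\le3^p/\det(Y^*Y)$ for full-rank $Y$.

The data in Theorem 1 consist of the mutually unbiased bases of Wocjan and Beth [4]. The sparse loadings come from the theorem of Alman and Williams [3] that the Walsh–Hadamard matrix is the sum of a sparse matrix and a low-rank matrix. The link between such decompositions and sparse spanning sets is known from the theory of data structures [5].

## 3 Approximation Algorithms

Nikolov [6] gave a deterministic polynomial-time algorithm that finds, in a positive semidefinite matrix, a principal $p\times p$ minor within a factor $e^{p+o(p)}$ of the largest. Both parts of the next result follow quickly from it.

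**Theorem 2 (Upper Bounds).** *There is an absolute constant $C$ such that the following hold for rational $A$.*

*i) One can find in polynomial time a full-rank $X$ with $\|X\|_0=p$ such that $f_{\det}(X)\ge(Cs)^{-p}\operatorname{opt}_s$ for every $s$.*

*ii) For fixed $s$, one can find in polynomial time a matrix $X$, feasible for Program (3) but not necessarily orthonormal, such that $f_{\det}(X)\ge C^{-p}\det(Y^*MY)$ for every $Y\in\mathbb R^{n\times p}$ with unit columns and $\|Y\|_0\le sp$.*

*Proof.* A feasible matrix has a set $T$ of at most $sp$ nonzero rows. By interlacing, its value is at most the product of the $p$ largest eigenvalues of $M[T,T]$. This product is at most the $p$-th elementary symmetric polynomial of those eigenvalues, which is the sum of the principal $p\times p$ minors of $M[T,T]$. There are at most $\binom{sp}{p}\le(es)^p$ such minors. Each is the value of $f_{\det}$ at a matrix of $p$ coordinate vectors. Applying [6] to $M$ proves Part i).

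For Part ii), we may assume $s\le n$. Fix a finite set of rational points in the unit ball of $\mathbb R^s$ whose convex hull contains the centred ball of radius $1/2$. Placing these points on every $s$-subset of the coordinates gives a set $\mathcal D\subset\mathbb R^n$ of polynomial size.

Column $y_j$ of $Y$ splits into $r_j=\lceil\|y_j\|_0/s\rceil$ disjointly supported $s$-sparse pieces, whose norms sum to at most $\sqrt{r_j}$. Hence $y_j\in2\sqrt{r_j}\operatorname{conv}(\mathcal D)$. Also $\sum_jr_j\le2p$, so $\prod_jr_j\le2^p$. Since $\det(Y^*MY)^{1/2}$ is a seminorm in each column,

$$\det(Y^*MY)\le8^p\max\{\det(X^*MX):\ \text{all columns of }X\text{ lie in }\mathcal D\}.$$

If this maximum is zero, any feasible matrix will do. Otherwise, apply [6] to the matrix $(x^*Mx')_{x,x'\in\mathcal D}$. The resulting $X$ is feasible, and $\det(X^*X)\le1$ by Hadamard's inequality. ∎

## 4 Hardness of Approximation

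By Theorem 1, the benchmark in Part ii) of Theorem 2 can lie far below $\operatorname{opt}_s$. Our main result, proved in Section 6, shows that it is hard even to detect when this happens.

**Theorem 3 (Lower Bound).** *For every integer $r\ge1$ there is $c>0$ such that the following holds for every sufficiently large fixed $s$. Given $p$ and a rational mean-centred matrix $A$ with $A^*A\succeq I$, it is NP-hard, under randomised polynomial-time reductions with two-sided error, to distinguish between the cases*

*i) $\operatorname{opt}_s\ge s^{cp}$, and*

*ii) $\operatorname{opt}_{s^r}\le12^p$.*

On these instances every full-rank matrix has value at least 1. In words, it is hard to beat an arbitrary choice of loadings by more than a factor 12 per component, even when a factor $s^c$ is available.

Let us compare this with earlier work. For $s=1$, Program (3) asks for the largest principal minor. That problem is NP-hard to approximate within $c_0^p$ for an absolute constant $c_0>1$ [7, 8, 9], and by [6] it can be approximated within $e^{p+o(p)}$. For $p=1$ and growing $s$, the program is ordinary sparse PCA, which is NP-hard [10]. Chan, Papailiopoulos and Rubinstein [11] proved NP-hardness within some constant, and hardness within every constant under the Small Set Expansion Hypothesis. Del Pia and Zhou [12] proved that the exact problem with two orthonormal sparse components is NP-hard for data of rank two. Theorem 3 gives a loss per component that grows polynomially in $s$, in a regime where each single component is easy to optimise.

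**Corollary 1 (Approximability).** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every sufficiently large fixed $s$, the best approximation factor for Program (3) achievable in polynomial time is $s^{\Theta(p)}$, with absolute implied constants.*

*Proof.* The upper bound is Part i) of Theorem 2. For the lower bound, take $r=1$ in Theorem 3 and let $s^{c/2}>12$. An approximation within $s^{cp/2}$ would distinguish the two cases. ∎

The reduction starts from the proven hardness of unique games with completeness one half [13, 14], and does not assume the Unique Games Conjecture. Its degree reduction is the zig-zag product of [15]. It then adds random signs that are too numerous for a sparse matrix to describe. Description-length arguments have been used in other hardness reductions, notably by Hirahara [16].

Our constant $c$ is very small, and the best exponent remains open. The theorem concerns worst-case data and constant $s$. It limits all polynomial-time methods, but it does not describe the local maximisers of Program (3).

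## 5 Proof of Theorem 1

All our data matrices have the same form. Given a matrix $U$ with $n$ rows, put $A_0=\frac12[\,I_n\ \ U\,]^*$, and let $A$ be the vertical stack of $A_0,A_0,-A_0,-A_0$. Then $A$ is mean-centred and $M=I+UU^*$. If $Q$ is an orthonormal basis of $\operatorname{range}(X)$ and $P=QQ^*$, then

$$f_{\det}(X)=\det(I+Q^*UU^*Q)=\det(I+U^*PU).\tag{4}$$

Suppose that $\|U^*w\|_2^2\ge\beta\|w\|_2^2$ on a $d$-dimensional subspace of $\operatorname{range}(X)$. The Courant–Fischer theorem then gives

$$f_{\det}(X)\ge(1+\beta)^d.\tag{5}$$

For $N$ a power of two, let $H$ be the $N\times N$ Walsh–Hadamard matrix, scaled to be orthogonal. Its entries are $\pm N^{-1/2}$. We use the following result of Alman and Williams [3].

> For every $\varepsilon>0$ there is $\eta>0$ such that, for all sufficiently large $N$, one can write $H=S+L$ over the reals with $\|S\|_0\le N^{1+\varepsilon}$ and $\operatorname{rank}(L)\le N^{1-\eta}$.

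**Lemma 1.** *Fix an integer $r\ge1$, a number $\gamma\in(0,1]$ and a power of four $N_0\ge4$. There is $\kappa>0$ such that, for every sufficiently large $s$, there exist a power $N$ of $N_0$, an integer $g\ge s^\kappa$ and a decomposition $H=S+L$ with*

$$g\|S\|_0\le(s-1)N,\qquad g\operatorname{rank}(L)\le10^{-5}N,\qquad 8gs^r\le N^\gamma.\tag{6}$$

*Proof.* Take $\varepsilon=\gamma/(8r)$, the corresponding $\eta$, and $\kappa=\min(\varepsilon,\eta/2)$. Let $N$ be the largest power of $N_0$ with $N^{3\varepsilon}\le s$, and put $g=\lfloor N^\kappa\rfloor$. For large $s$ we have $s\le N^{4\varepsilon}\le N^{1/2}$, so $g\ge s^\kappa$. The left-hand sides in (6) are at most $N^{1+2\varepsilon}$, $N^{1-\eta/2}$ and $8N^{5\gamma/8}$ respectively, which suffices for large $s$. ∎

Call a hypergraph $(\mathcal U,\mathcal E)$ a *$(g,N)$-design* if

- its vertex set $\mathcal U$ is split into $g$ parts, and each hyperedge has exactly one vertex in each part;
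- each vertex lies in exactly $N$ hyperedges;
- two distinct vertices lie in at most one common hyperedge.

With $p=|\mathcal E|$, each part has $p/N$ vertices. Number the hyperedges through each vertex $u$ by $y(u,e)\in[N]=\{1,\dots,N\}$. Define a $gp\times p$ matrix $W$, with rows indexed by $\mathcal U\times[N]$ and columns by $\mathcal E$, as

$$W[(u,x),e]=\begin{cases}H[x,y(u,e)]&\text{if }u\in e,\\0&\text{otherwise.}\end{cases}\tag{7}$$

The rows belonging to one part form an orthogonal matrix, so $W^*W=gI$.

**Lemma 2.** *Under (6), there exist $X\in\mathbb R^{gp\times p}_p$ with $\|X\|_0\le sp$, and a subspace $\mathcal C\subseteq\mathbb R^p$ of codimension at most $10^{-5}p$, such that $W\mathcal C\subseteq\operatorname{range}(X)$.*

*Proof.* Define $X_0$ by (7) with $S$ in place of $H$. Since $|\mathcal U|=gp/N$,

$$\|X_0\|_0\le(s-1)p,\qquad\operatorname{rank}(W-X_0)\le|\mathcal U|\operatorname{rank}(L)\le10^{-5}p.$$

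Take $\mathcal C=\ker(W-X_0)$. To obtain $X$, keep a maximal independent set of columns of $X_0$ and complete it to $p$ independent columns with coordinate vectors. ∎

Now apply Lemma 1 with $\gamma=1$ and $N_0=4$. In the affine plane over the field with $N$ elements, take as vertices the lines of $g$ parallel classes. Each point defines a hyperedge, consisting of the $g$ lines through it. This is a $(g,N)$-design with $p=N^2$. Let $U=W$.

On $\operatorname{range}(W)$ we have $\|W^*w\|_2^2=g\|w\|_2^2$. Lemma 2 and (5) therefore give $\operatorname{opt}_s\ge g^{p/2}\ge s^{\kappa p/2}$, which is Part i).

The rows of $W$ are unit vectors. Two rows of the same vertex are orthogonal, and the supports of rows of distinct vertices share at most one column. The off-diagonal entries of $WW^*$ thus have magnitude at most $1/N$. Every unit vector $y$ satisfies

$$y^*My\le2+\|y\|_1^2/N\le2+\|y\|_0/N.$$

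Summing over the columns of $Y$ and using $s^r\le N$ gives $\operatorname{tr}(Y^*MY)\le3p$. The bound on the determinant follows from the AM–GM inequality. This proves Theorem 1.

## 6 Proof of Theorem 3

We give each vertex of a design one copy of its rows for every label in a unique game. A good labelling selects copies that fit together as in Section 5. Without a good labelling, any affordable set of rows is nearly orthogonal, after a small set of columns has been discarded. A random compression of the columns then limits what the discarded set can contribute to the determinant.

### Unique games and designs

A *unique game* is a multigraph on a set $\mathcal V$, without loops or isolated vertices, together with an alphabet $[q]$. Each edge is viewed as two opposite arcs $h$ and $\bar h$, carrying permutations $\pi_h$ and $\pi_{\bar h}=\pi_h^{-1}$ of $[q]$. A labelling $\ell:\mathcal V\to[q]$ satisfies an arc $h$ from $v$ to $w$ if $\pi_h(\ell(w))=\ell(v)$. The *value* of the game is the largest fraction of arcs satisfied by one labelling. A permutation $\pi$ acts on $\mathbb R^q$ by moving coordinate $a$ to position $\pi(a)$.

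We use the following consequence of the 2-to-2 Games Theorem [13, 14].

> For every $\delta\in(0,2/5)$ there is $q$ such that it is NP-hard to distinguish unique games over $[q]$ of value at least $2/5$ from those of value at most $\delta$.

The cited theorem allows completeness arbitrarily close to $1/2$, which leaves room to replace edge weights by multiplicities.

The next lemma, proved in Appendix A, turns a game into a design. Its parameters do not depend on $q$.

**Lemma 3.** *There is an absolute power of four $N_0\ge4$ with the following property. Fix positive integers $t,g,\Lambda$, put $N=N_0^t$ and $\lambda=2^{-t}$, and suppose that $8g\Lambda\le1/\lambda$. From a unique game one can construct in polynomial time*

- *a $(g,N)$-design $(\mathcal U,\mathcal E)$, with $p=|\mathcal E|$ hyperedges;*
- *a permutation $\pi_{e,u}$ of $[q]$ for each hyperedge $e$ and each $u\in e$;*
- *a partition of $\mathcal E$ into classes $\mathcal E_v$, $v\in\mathcal V$, where $p_v=|\mathcal E_v|$ equals the degree of $v$ times a positive integer depending only on $t$.*

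*These have the following two properties.*

*1. If the value is at least $2/5$, there is $\ell:\mathcal U\to[q]$ such that the fractions $\mu_{e,b}=|\{u\in e:\pi_{e,u}(\ell(u))=b\}|/g$ satisfy $\sum_{e,b}\mu_{e,b}^2\ge4p/25$.*

*2. If the value is at most $\lambda^6$, then for every $\theta:\mathcal U\to[0,1]^q$ with $\sum_u\|\theta(u)\|_1\le\Lambda p/N$ there is $\mathcal V_0\subseteq\mathcal V$ such that*

$$\sum_{v\notin\mathcal V_0}p_v\le\lambda p,\qquad\sum_{v\in\mathcal V_0}\ \sum_{e\in\mathcal E_v}\ \sum_{\substack{u,u'\in e\\u\ne u'}}\big\langle\pi_{e,u}\theta(u),\,\pi_{e,u'}\theta(u')\big\rangle\le p.\tag{8}$$

*The innermost sum is over ordered pairs.*

### The data matrix

Apply Lemma 1 with this $N_0$ and with $\gamma=1/\log_2N_0$. Write $N=N_0^t$, $\lambda=2^{-t}=N^{-\gamma}$ and $\Lambda=s^r$. By (6), we have $8g\Lambda\le1/\lambda$. Take a unique game from the hard family with $\delta=\lambda^6$. The numbers $g,N,\Lambda,q$ are now constants.

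If the game has $m_0$ edges, replace each by $m_0$ parallel copies, which preserves the value. Then apply Lemma 3. We obtain $p=O(m_0^2)$ and $p_v\ge m_0$ for all $v$. Below, $o(1)$ refers to $m_0\to\infty$.

Let $n=gqp$. Define an $n\times qp$ matrix $F$, with rows indexed by $\mathcal U\times[q]\times[N]$ and columns by $\mathcal E\times[q]$, as

$$F[(u,a,x),(e,b)]=\begin{cases}H[x,y(u,e)]&\text{if }u\in e\text{ and }\pi_{e,u}(a)=b,\\0&\text{otherwise.}\end{cases}\tag{9}$$

Within one part of the design, each column $(e,b)$ meets the rows of exactly one pair $(u,a)$. Up to a permutation of the columns, the rows of that part form a block-diagonal matrix with blocks $H$. Hence they form an orthogonal matrix, and $F^*F=gI$.

Let $F_v$ consist of the $qp_v$ columns of $F$ with $e\in\mathcal E_v$. Draw matrices $G_v\in\{\pm1\}^{qp_v\times p_v}$, with all entries independent and uniform, and set

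$$U_v=\frac{F_vG_v}{\lceil\sqrt{p_v}\,\rceil},\qquad U=[\,U_v\,]_{v\in\mathcal V}\in\mathbb R^{n\times p}.\tag{10}$$

The reduction outputs $p$ and the matrix $A$ of Section 5, for which $M=I+UU^*$. This matrix is rational, because $N$ is a power of four, and it is computed in polynomial time.

The next lemma, proved in Appendix B, says that sparse loadings cannot adapt to the random signs, however ill-conditioned they are.

**Lemma 4.** *With probability $1-o(1)$, the following holds simultaneously for all $X\in\mathbb R^{n\times p}_p$ with $\|X\|_0\le\Lambda p$ and all $\mathcal V'\subseteq\mathcal V$. If $P$ is the orthogonal projection onto $\operatorname{range}(X)$, then*

$$\sum_{v\in\mathcal V'}\|PU_v\|_F^2\le2\sum_{v\in\mathcal V'}\|PF_v\|_F^2+p.\tag{11}$$

### Games of value at least 2/5

Take $\ell$ from Item 1 of Lemma 3, and let $W$ be the matrix (7) of the design. Move row $(u,x)$ of $W$ to position $(u,\ell(u),x)$ and fill the other positions with zeros. This gives $\widetilde W\in\mathbb R^{n\times p}$ with $\widetilde W^*\widetilde W=gI$. Treating the matrix of Lemma 2 in the same way gives a matrix $X$, feasible for Program (3), with $\widetilde W\mathcal C\subseteq\operatorname{range}(X)$.

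The columns of $H$ are orthonormal. Hence the entry of $F^*\widetilde W$ in position $((e',b),e)$ is $g\mu_{e,b}$ if $e'=e$, and zero otherwise. It follows that $Z=U^*\widetilde W/g$ is block-diagonal, with one $p_v\times p_v$ block for each $v$, whose entries are

$$Z[j,e]=\frac1{\lceil\sqrt{p_v}\,\rceil}\sum_b\mu_{e,b}\,G_v[(e,b),j].$$

These entries are independent and centred. Their variances are $\sum_b\mu_{e,b}^2/\lceil\sqrt{p_v}\,\rceil^2\le1/p_v$, and their fourth moments are at most $3/p_v^2$. For large $m_0$, Item 1 therefore gives

$$\mathbb E\operatorname{tr}(Z^*Z)\ge0.15\,p,\qquad\operatorname{Var}\big(\operatorname{tr}(Z^*Z)\big)\le3|\mathcal V|\le3p.$$

Each column $z_e$ of $Z$ has $\mathbb E\|z_e\|_2^4\le3$, and distinct columns in block $v$ have $\mathbb E\langle z_e,z_{e'}\rangle^2\le1/p_v$. Thus $\mathbb E\operatorname{tr}((Z^*Z)^2)\le4p$. By the inequalities of Chebyshev and Markov, with probability at least $0.96-o(1)$,

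$$\operatorname{tr}(Z^*Z)\ge p/10,\qquad\operatorname{tr}\big((Z^*Z)^2\big)\le100p.$$

On this event, the eigenvalues of $Z^*Z$ that are at least $1/20$ sum to at least $p/20$. By Cauchy–Schwarz, there are at least $(p/20)^2/(100p)=p/40000$ of them. The span of their eigenvectors meets $\mathcal C$ in dimension at least $10^{-5}p$. For $z$ in this intersection, the vector $w=\widetilde Wz$ lies in $\operatorname{range}(X)$ and satisfies

$$\|U^*w\|_2^2=g^2\|Zz\|_2^2\ge\frac g{20}\|w\|_2^2.$$

By (5), $\operatorname{opt}_s\ge(g/20)^{10^{-5}p}$. Since $g\ge s^\kappa$, this is at least $s^{cp}$ for $c=10^{-5}\kappa/2$ and all large $s$.

### Games of value at most $\lambda^6$

Assume the event of Lemma 4. Let $X$ have full rank and $\|X\|_0\le\Lambda p$. Let $T$ be its set of nonzero rows, and let $P$ project onto its range. Then $|T|\le\Lambda p$, and $P$ is supported on $T\times T$. Put

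$$\theta(u)_a=|\{x:(u,a,x)\in T\}|/N,$$

and take $\mathcal V_0$ from Item 2 of Lemma 3.

Let $F_0$ be the submatrix of $[\,F_v\,]_{v\in\mathcal V_0}$ with rows in $T$. Write $F_0F_0^*=D+E$, where $D$ holds the entries whose two rows belong to the same part of the design. Each diagonal block of $D$ is the Gram matrix of a submatrix of an orthogonal matrix, so $D\preceq I$.

Now consider rows $(u,a,x)$ and $(u',a',x')$ from different parts. At most one hyperedge $e$ contains both $u$ and $u'$. The corresponding entry of $E$ is $\pm1/N$ if this hyperedge exists, lies in a class indexed by $\mathcal V_0$, and satisfies $\pi_{e,u}(a)=\pi_{e,u'}(a')$. Otherwise the entry is zero. Consequently $\|E\|_F^2$ equals the triple sum in (8), and is at most $p$. Since $\operatorname{tr}(P)=\|P\|_F^2=p$,

$$\sum_{v\in\mathcal V_0}\|PF_v\|_F^2=\operatorname{tr}\big(P[T,T](D+E)\big)\le p+\sqrt p\,\|E\|_F\le2p.$$

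For the other classes we use only $\|PF\|_F^2\le gp$, which follows from $F^*F=gI$. Lemma 4 now gives

$$\sum_{v\in\mathcal V_0}\|PU_v\|_F^2\le5p,\qquad\sum_{v\notin\mathcal V_0}\|PU_v\|_F^2\le3gp.$$

Split the positive semidefinite matrix $U^*PU$ according to whether $v\in\mathcal V_0$. One diagonal block has order at most $p$ and trace at most $5p$. The other has order at most $\lambda p$ and trace at most $3gp$.

If $B\succeq0$ has order $d$ and trace at most $\tau$, then $\det(I+B)\le(1+\tau/d)^d$ by the AM–GM inequality, and this bound increases with $d$. Fischer's determinant inequality and (4) therefore yield

$$f_{\det}(X)\le6^p\,(1+3g/\lambda)^{\lambda p}.$$

Finally, $8g\le1/\lambda$ implies $\lambda\le1/8$ and $1+3g/\lambda\le\lambda^{-2}$. On that range, $\lambda^{-2\lambda}\le8^{1/4}<2$. Hence $\operatorname{opt}_{s^r}\le12^p$.

In both cases the reduction succeeds with probability at least $0.96-o(1)$. This proves Theorem 3.

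## Appendix A. Proof of Lemma 3

**Expanders.** There is a power of two $d_0\ge2$ such that, on any number of vertices, one can construct in polynomial time a $d_0$-regular multigraph whose random-walk matrix is within $1/2$ of the averaging matrix in operator norm. This follows from the standard constant-degree expanders of every order [17, Section 2] by adding loops and taking a fixed power. The $t$-th power of such a graph has degree $d_0^t$ and is within $\lambda=2^{-t}$ of averaging.

Put $\Delta=d_0^{2t}$ and $N_0=d_0^{16}$, so that $N=\Delta^8$. Let $\mathbb F\subset\mathbb K$ be fields of orders $\Delta$ and $\Delta^3$. Since $g\le\Delta$, we can fix distinct elements $\iota_1,\dots,\iota_g\in\mathbb F$.

Let $\mathcal H$ be the set of arcs of the game, and let $\mathcal H_v$ consist of those leaving $v$. Place an expander of degree $d_0^t$ on each $\mathcal H_v$. From $h\in\mathcal H$, take one expander step to an arc $h'$, reverse this arc, and take another expander step. Index the $\Delta$ such walks by $\alpha\in\mathbb F$. Write $h[\alpha]$ for the final arc, and put $\pi_{h,\alpha}=\pi_{h'}$. By regularity, every arc equals $h[\alpha]$ for exactly $\Delta$ pairs $(h,\alpha)$.

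**The design.** A *star* is a triple $\omega=(h,\alpha,\beta)\in\mathcal H\times\mathbb F^2$. Its $i$-th leaf is $h_i=h[\alpha+\iota_i\beta]$. For each $i$, every arc is the $i$-th leaf of exactly $\Delta^2$ stars. Since $g\Delta^2\le|\mathbb K|$, we can greedily assign colours $\operatorname{col}(\omega)\in\mathbb K$ so that, for every $i$, distinct stars with the same $i$-th leaf have different colours.

Let $\mathcal U=[g]\times\mathcal H\times\mathbb K^3$. For each star $\omega=(h,\alpha,\beta)$, each $\xi\in\mathbb K^3$ and each $(\tau_1,\tau_2)\in\mathbb K^2$, create a hyperedge $e$ with vertices

$$u_i=(i,\ h_i,\ \xi+\iota_i\zeta),\quad i\in[g],\qquad\text{where }\zeta=\big(\tau_1,\ \tau_2,\ \tau_1\tau_2+\operatorname{col}(\omega)\big).$$

Set $\pi_{e,u_i}=\pi_{h,\alpha+\iota_i\beta}$, and put $e$ in $\mathcal E_v$ if $h\in\mathcal H_v$.

Every vertex lies in $\Delta^2|\mathbb K|^2=N$ hyperedges, and $p_v=\Delta^2|\mathbb K|^5|\mathcal H_v|$. Two vertices of a hyperedge determine $\xi$ and $\zeta$, hence $\tau_1,\tau_2$ and the colour. The colour and one leaf determine the star. Thus we have a $(g,N)$-design.

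**Item 1.** Take a labelling of the game that satisfies at least $2/5$ of the arcs. Give $(i,h,\xi)$ the label of the vertex that $h$ leaves. For $e\in\mathcal E_v$, let $b(e)$ be the label of $v$. Then $\pi_{e,u_i}$ maps the label of $u_i$ to $b(e)$ exactly when the arc reversed in the $i$-th walk is satisfied. For uniformly random $e$, that arc is uniform in $\mathcal H$. Hence $\mathbb E_e\,\mu_{e,b(e)}\ge2/5$, and Jensen's inequality proves Item 1.

**Item 2.** Equip functions $f:\mathcal H\to\mathbb R^q$ with the inner product $\mathbb E_h\langle f(h),f'(h)\rangle$. Identify a function on $\mathcal V$ with a function that is constant on each $\mathcal H_v$. Thus $v$ has measure $|\mathcal H_v|/|\mathcal H|=p_v/p$.

Let $B$ average over one expander step, let $J$ average over each $\mathcal H_v$, and let $R$ be the isometry $(Rf)(h)=\pi_hf(\bar h)$. Then

$$(BRBf)(h)=\mathbb E_\alpha\,\pi_{h,\alpha}f(h[\alpha]),\qquad\|BRB-JRJ\|\le2\lambda.\tag{12}$$

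Given $\theta$, define

$$f_i(h)=\mathbb E_\xi\,\theta(i,h,\xi),\qquad m_i=\mathbb E_{h,\xi}\|\theta(i,h,\xi)\|_1,\qquad\varphi=\sum_iJf_i.$$

Each part has $p/N$ vertices, so $\sum_im_i\le\Lambda$. The entries of $\theta$ lie in $[0,1]$, so $\|f_i\|^2\le\mathbb E_{h,\xi}\|\theta(i,h,\xi)\|_2^2\le m_i$. The function $\varphi$ maps $\mathcal V$ to $[0,g]^q$, and $\mathbb E_v\|\varphi(v)\|_1\le\Lambda$.

Call $v$ *heavy* if $\|\varphi(v)\|_1>\Lambda/\lambda^2$. The heavy vertices have measure at most $\lambda^2$, so at most that fraction of the arcs end at a heavy vertex. Let $\mathcal V_0$ consist of the vertices $v$ for which at most a fraction $\lambda$ of $\mathcal H_v$ ends at heavy vertices. By Markov's inequality, its complement has measure at most $\lambda$. This is the first claim in (8). Let $\chi$ be the indicator of $\mathcal V_0$.

Fix a star and indices $i\ne j$. The last coordinate of $u_i$ is uniform in $\mathbb K^3$ and independent of $\zeta$. That of $u_j$ is obtained from it by adding $(\iota_j-\iota_i)\zeta$.

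Every nontrivial character of $\mathbb K^3$ has mean of magnitude at most $1/|\mathbb K|\le\lambda$ on this increment. Indeed, up to sign, the mean is that of a fixed nontrivial character of $\mathbb K$ at $a_1\tau_1+a_2\tau_2+a_3\tau_1\tau_2$, for some $(a_1,a_2,a_3)\ne0$. If $a_3=0$, it vanishes. Otherwise the average over $\tau_1$ vanishes for all but one value of $\tau_2$.

Expand in characters of $\mathbb K^3$, and bound the nontrivial terms by Parseval's identity and Cauchy–Schwarz. Then average over stars, using that $\alpha+\iota_i\beta$ and $\alpha+\iota_j\beta$ are independent and uniform. With $v(e)$ denoting the class of $e$, we obtain

$$\begin{aligned}\mathbb E_e\,\chi(v(e))\big\langle\pi_{e,u_i}\theta(u_i),\pi_{e,u_j}\theta(u_j)\big\rangle&\le\langle\chi BRBf_i,\,BRBf_j\rangle+\lambda\sqrt{m_im_j}\\&\le\langle\chi JRJf_i,\,JRJf_j\rangle+5\lambda\sqrt{m_im_j}.\qquad\text{(see (12))}\end{aligned}$$

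Summing over $i\ne j$ shows that the triple sum in (8), divided by $p$, is at most

$$\|\chi JR\varphi\|^2+5\lambda g\Lambda.\tag{13}$$

Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the restriction of $\varphi$ to the heavy vertices. On $\mathcal V_0$, all entries of $JR\varphi_1$ lie in $[0,\lambda g]$. The mean $\ell_1$ norm of $JR\varphi_1$ is at most $\Lambda$. Therefore

$$\|\chi JR\varphi_1\|^2\le\lambda g\Lambda.$$

Next put $\psi=JR\varphi_2$. Both $\varphi_2$ and $\psi$ are nonnegative and have $\ell_1$ norm at most $\Lambda/\lambda^2$ at every vertex. Thus $\nu=\lambda^2(\varphi_2+\psi)/(2\Lambda)$ assigns a sub-probability vector to each vertex. Complete these to probability vectors and sample the labels independently. The game has no loops, so the expected fraction of satisfied arcs is at least $\langle\nu,R\nu\rangle$. Hence $\langle\nu,R\nu\rangle\le\lambda^6$, and

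$$\|\psi\|^2=\langle\psi,R\varphi_2\rangle\le\frac{4\Lambda^2}{\lambda^4}\langle\nu,R\nu\rangle\le4\Lambda^2\lambda^2.$$

Since $8g\Lambda\lambda\le1$, the quantity (13) is at most

$$2\lambda g\Lambda+8\Lambda^2\lambda^2+5\lambda g\Lambda\le\tfrac78+\tfrac18=1.$$

This proves Lemma 3.

## Appendix B. Proof of Lemma 4

**A net of projections.** Discretising the entries of $X$ would not work, because $P$ can be arbitrarily sensitive to them. We use Warren's theorem [18], in the form given in [19].

> If $\mu\ge k$, then $\mu$ real polynomials of degree at most $d$ in $k$ variables attain at most $(8ed\mu/k)^k$ sign patterns in $\{-,0,+\}^\mu$.

Put $k=\Lambda p$. There are at most $n^{2k}$ choices of $k$ positions that contain the support of $X$. Fix one, and regard these entries as variables. Consider the polynomials

$$\big(X\operatorname{adj}(X^*X)X^*\big)[i,j]-\frac l{n^3}\det(X^*X),\qquad i,j\in[n],\quad l\in\mathbb Z,\quad|l|\le n^3.$$

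There are at most $3n^5$ of them, each of degree at most $2p$. For large $n$, they attain at most $(48en^5)^k\le n^{6k}$ sign patterns.

At a full-rank $X$, these are the signs of $P[i,j]-l/n^3$. Two full-rank matrices with the same pattern thus have projections that differ by at most $n^{-3}$ in each entry, and by at most $n^{-2}$ in operator norm. Choosing one representative for each pattern attained at full rank gives a set $\mathcal P$ of at most $n^{8k}$ projections. It approximates every projection in the lemma within $n^{-2}$, and it does not depend on the matrices $G_v$.

**A single projection.** Fix $P\in\mathcal P$ and put $B_v=F_v^*PF_v$, so that $0\preceq B_v\preceq gI$. Let $\sigma$ be a uniform sign vector and $z$ an independent standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$, and then $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, we find that

$$\begin{aligned}\mathbb E\exp\Big(\frac{\sigma^*B_v\sigma}{4g}\Big)&=\mathbb E\exp\Big(\frac{z^*B_v^{1/2}\sigma}{\sqrt{2g}}\Big)\le\mathbb E\exp\Big(\frac{z^*B_vz}{4g}\Big)\\&=\det\Big(I-\frac{B_v}{2g}\Big)^{-1/2}\le\exp\Big(\frac{\operatorname{tr}B_v}{2g}\Big).\end{aligned}$$

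Apply this to the $p_v$ independent columns of $G_v$. The variable

$$\Xi_v=\|PF_vG_v\|_F^2-2p_v\|PF_v\|_F^2$$

then satisfies $\mathbb E\exp(\Xi_v/(4g))\le1$. Write $x_+=\max(x,0)$. Since $e^{x_+}\le1+e^x$ and the $\Xi_v$ are independent,

$$\mathbb E\exp\Big(\frac1{4g}\sum_v(\Xi_v)_+\Big)\le2^{|\mathcal V|}\le2^p.$$

**All projections.** By Markov's inequality and a union bound, with probability at least $1-2^pn^{-k}=1-o(1)$, every $P\in\mathcal P$ satisfies $\sum_v(\Xi_v)_+\le36gk\log n$. Recalling (10), $p_v\ge m_0$ and $n=O(m_0^2)$, we get

$$\sum_v\big(\|PU_v\|_F^2-2\|PF_v\|_F^2\big)_+\le\sum_v\frac{(\Xi_v)_+}{p_v}\le\frac{36g\Lambda p\log n}{m_0}=o(p).\tag{14}$$

Finally, $\|PU_v\|_F^2=\operatorname{tr}(U_v^*PU_v)$, and likewise for $F_v$. Moreover, $\|U\|_F^2\le\|F\|_F^2=n$. Replacing $P$ by a projection within distance $n^{-2}$ therefore changes the left-hand side of (14) by at most $3/n$. For large $m_0$, that side is at most $p$ for every projection in the lemma, which implies (11). This proves Lemma 4.
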